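# Minimax rates and adaptive estimation for nonparametric regression with heavy-tailed semi-Markov pulse noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a function of Hölder smoothness $k\ge1$ from $n$ observations corrupted by Gaussian white noise and by a semi-Markov noise that holds a random level for a random time. The switching times are not observed. The durations satisfy $\mathbf P(\tau=t)\asymp t^{-1-\alpha}$ with $0<\alpha\le2$. The levels have a symmetric density with finite Fisher information and an exponential moment. Up to logarithmic factors, the minimax quadratic risk is $n^{-\alpha}$ for $\alpha\le k/(k+1)$, $n^{-k(1+\alpha)/(2k+1)}$ for $k/(k+1)<\alpha<1$, and $n^{-2k/(2k+1)}$ for $\alpha\ge1$. If the function is wanted only up to an additive constant, the first rate becomes $n^{-(2k-\alpha)/(2k+1)}$. One procedure, which knows only an upper bound for $k$, attains all these rates up to logarithmic factors. For $\alpha<1$ every linear estimator is inconsistent.

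*MSC:* primary 62G08; secondary 62G20, 60K15.

*Keywords:* Semi-Markov noise; Infinite-mean renewal process; Long memory; Minimax rate; Adaptive estimation.

## 1 Introduction

We study the regression model
$$y_i=S(i/n)+\xi_i,\qquad 1\le i\le n,\tag{1.1}$$
where $S$ is an unknown smooth function on $[0,1]$ and
$$\xi_i=\sigma w_i+z_i,\qquad z_i=Y_l\quad\text{for } T_{l-1}<i\le T_l .\tag{1.2}$$
Here $\sigma>0$, the $w_i$ are i.i.d. $\mathcal N(0,1)$, and $T_l=\tau_1+\dots+\tau_l$ with $T_0=0$. The durations $\tau_l\in\{1,2,\dots\}$ are i.i.d., so are the levels $Y_l$, and the three sequences are independent. We call $(T_{l-1},T_l]$ the $l$th *pulse*. Only $y$ is observed.

Semi-Markov noise was brought into signal estimation by Barbu, Beltaief and Pergamenshchikov [1], following work on white noise [17] and Ornstein–Uhlenbeck noise [13]. They wanted a dependence that survives however long one observes, and they named long impulse noise with memory as the application. In their model, and in its discretely observed version [2], the impulses are instantaneous and the waiting times have an exponential moment. The noise then has uncorrelated increments. Its robust minimax risk is that of white noise with the largest admissible variance, so the memory affects neither the rate nor the constant.

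This paper determines the cost of estimation when the memory does persist. In (1.2) each impulse lasts until the next renewal, and the durations have tail index $\alpha$. We use the standard design, one pass over $S$ in discrete time, in place of the repeated periods of [1].

For $1<\alpha<2$, the process $z$ is a classical source of long memory [19]. For $\alpha<1$ the mean duration is infinite. A single pulse may then cover a fixed fraction of the sample, and time averages of the noise remain random [14]. Noise of this kind is studied in physics [3, 4].

Earlier minimax theory for long memory mainly concerns Gaussian errors. Covariances of order $j^{-d}$, $0<d<1$, give the rate $n^{-2kd/(2k+d)}$ [11, 12, 21], and model selection attains it [5]; see [6] for random designs. In [5, 6] a pulse noise with finite mean duration appears in the simulations. Pein and Shah [16] separate a piecewise constant signal from a smooth one, with the change points as the target. We know of no earlier minimax result for (1.1)–(1.2) with $\alpha<1$.

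We use the quadratic risk and its version modulo constants,
$$\mathcal R(\widetilde S,S)=\mathbf E\|\widetilde S-S\|^2,\qquad \mathcal R^\circ(\widetilde S,S)=\mathbf E\min_{c\in\mathbb R}\|\widetilde S-S-c\|^2,$$
where $\|\cdot\|$ is the norm of $\mathbf L_2[0,1]$. Under the conditions of Section 2, and for smoothness $k\ge1$, we show that the minimax risks are $n^{-\gamma}$ and $n^{-\gamma^\circ}$ up to logarithmic factors, with the following exponents.

| tail index | $\gamma$ | $\gamma^\circ$ |
|---|---|---|
| $0<\alpha\le \frac{k}{k+1}$ | $\alpha$ | $\frac{2k-\alpha}{2k+1}$ |
| $\frac k{k+1}<\alpha<1$ | $\frac{k(1+\alpha)}{2k+1}$ | $\frac{k(1+\alpha)}{2k+1}$ |
| $1\le\alpha\le2$ | $\frac{2k}{2k+1}$ | $\frac{2k}{2k+1}$ |

The heuristic for $\alpha<1$ is as follows. Put $H=n^{2k/(2k+1)}$. Inside a long pulse the data determine $S$ up to a constant. Smoothness carries this constant across a burst of short pulses, with an error of variance $1/H$. Each burst also supplies about $H^\alpha$ fresh centred levels. Pooling $m$ bursts thus gives the squared error $m/H+1/(mH^\alpha)$, and about $(n/H)^\alpha$ bursts are available.

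The main difficulty is that each crossing has a bias as large as its standard deviation. If these biases added up, the term $m/H$ would become $m^2/H$. We prove that, for every fixed $S$, the randomness of the durations makes them cancel.

Section 2 gives the conditions, Section 3 the procedure and Section 4 the results. Section 5 collects renewal estimates. Section 6 proves the cancellation, and Section 7 applies it to the model. The main results are proved in Section 8, and two auxiliary lemmas are in the Appendix.

## 2 Main conditions

$\mathbf H_1)$ *There are $0<\alpha\le2$ and $c_1,c_2>0$ such that $c_1t^{-1-\alpha}\le\mathbf P(\tau_1=t)\le c_2t^{-1-\alpha}$ for all integers $t\ge1$.*

$\mathbf H_2)$ *The level $Y_1$ has a symmetric density with finite Fisher information $\mathcal J_Y$, and $\mathbf Ee^{\beta|Y_1|}<\infty$ for some $\beta>0$.*

For $k\ge1$ and $r>0$ put $k'=\lceil k\rceil-1$. The class $\mathcal H^k_r$ consists of the functions on $\mathbb R$ whose derivatives of orders $0,\dots,k'$ are bounded by $r$, and whose $k'$th derivative is Hölder of order $k-k'$ with constant $r$. Such functions are Lipschitz with constant $r$.

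**Remark 2.1.** Condition $\mathbf H_2)$ holds for Gaussian levels, and it implies that the density is bounded. Symmetry fixes the origin of the levels. As in [1], the renewal process starts at a renewal; for $\alpha\le1$ it has no stationary version.

## 3 Model selection

Fix an integer $q\ge1$, an upper bound for the smoothness. Put
$$L=\ln n,\qquad B=\lceil L^2\rceil,\qquad \Lambda=L^{c_*},$$
where $c_*$ is a sufficiently large constant depending only on $q$. We identify $S$ with the vector $(S(i/n))_{i\le n}$, and a bar denotes an average. The estimator is a vector satisfying two families of constraints, in the spirit of [7].

**Anchors.** Let $b$ be the power of two in $[L^4,2L^4)$. Cut the sample into consecutive *slots* of length $2b$. A slot is an *anchor* if the means of $y$ over its two halves differ by more than $1/L$.

Let $\mathcal C_0$ be the set of $f\in\mathbb R^n$ with $|f|_\infty\le L$ such that, for every run $\pi_1,\dots,\pi_\kappa$ of consecutive anchors,
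$$\Big|\sum_{j=1}^\kappa(\bar y_{\pi_j}-\bar f_{\pi_j})\Big|\le\Lambda\sqrt\kappa .\tag{3.1}$$

**Links.** Let $\mathcal A$ be the set of powers of two in $[n^{2/3}/2,\ n^{2q/(2q+1)}]$. For $H\in\mathcal A$ define the *cells* $K_a=((a-1)H,aH]$ and $p=\lfloor n/H\rfloor$. Write $\bar y_a$ for the mean over $K_a$, and $D_a=\bar y_a-\bar y_{a-1}$.

A cell is *rich* if it contains at least $HL^{-25}$ anchors. A *zone* is a maximal run of non-rich cells among $K_1,\dots,K_p$ that has at least $2B$ cells. Its *indices* are the $a$ for which $K_{a-1}$ and $K_a$ both belong to it. In each zone we take three steps.

1. For each index $a$, take a window of $B$ consecutive indices of the zone containing $a$. Fit to $D$ on this window a polynomial of degree at most $q$ that minimizes the $\lceil2B/3\rceil$th smallest absolute residual, as in [18]. Let $P_a$ be its value at $a$.
2. Put $\widehat U=\{a:|D_a-P_a|>B^{2q+1}H^{-1/2}\}$, and $\widehat D_a=D_a$ for $a\notin\widehat U$.
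3. Let $a\in\widehat U$. Suppose that $a+1,\dots,a+B$ are indices of the zone and that at least $q+2$ of them lie outside $\widehat U$. Interpolate $D$ at the first $q+2$ of these by a polynomial of degree at most $q+1$, and let $\widehat D_a$ be its value at $a$. Otherwise put $\widehat D_a=P_a$.

Let $\mathcal C_H$ be the set of $f\in\mathbb R^n$ with two properties. First, for all cells $K_a,K_{a'}$, $a<a'$, of the same zone,
$$\Big|\bar f_{a'}-\bar f_a-\sum_{a<j\le a'}\widehat D_j\Big|\le\Lambda\sqrt{\frac{1+|\widehat U\cap(a,a']|}{H}} .\tag{3.2}$$
Second, on every interval of length $mH$ with $m\ge1$,
$$f\ \text{ is uniformly within }\ Lm^qH^{-1/2}\ \text{ of a polynomial of degree at most } q.\tag{3.3}$$

**Selection.** Following the principle of [10], let $\widehat H$ be the largest $H\in\mathcal A$ for which the compact convex set $\mathcal C_0\cap\bigcap_{H'\le H}\mathcal C_{H'}$ is nonempty. Let $\widehat f$ be the element of least Euclidean norm in this set. If there is no such $H$, put $\widehat f=0$. The estimator is the step function
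$$\widehat S_*(x)=\widehat f_i,\qquad (i-1)/n<x\le i/n.\tag{3.4}$$
It does not use $k$, $r$, $\alpha$, $\sigma$ or the laws of $\tau_1$ and $Y_1$.

## 4 Main results

Let $\gamma$ and $\gamma^\circ$ be as in Section 1, and write $\operatorname{osc}g=\sup g-\inf g$ on $(0,1]$. The upper bounds hold even in the uniform norm.

**Theorem 4.1.** *There are constants $c_*$ and $c'$, depending only on $q$, with the following property. If $\mathbf H_1)$–$\mathbf H_2)$ hold, $1\le k\le q$ and $r>0$, then for all large $n$*
$$\sup_{S\in\mathcal H^k_r}\mathbf E\|\widehat S_*-S\|_\infty^2\le(\ln n)^{c'}n^{-\gamma},\qquad \sup_{S\in\mathcal H^k_r}\mathbf E\operatorname{osc}^2(\widehat S_*-S)\le(\ln n)^{c'}n^{-\gamma^\circ}.$$

**Theorem 4.2.** *Assume $\mathbf H_1)$–$\mathbf H_2)$, $k\ge1$ and $r>0$. There is $c>0$ such that, for all large $n$,*
$$\inf_{\widetilde S}\sup_{S\in\mathcal H^k_r}\mathcal R(\widetilde S,S)\ge cn^{-\gamma},\qquad \inf_{\widetilde S}\sup_{S\in\mathcal H^k_r}\mathcal R^\circ(\widetilde S,S)\ge cn^{-\gamma^\circ}.$$
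*For $\alpha\le k/(k+1)$ the first bound improves to $cn^{-\alpha}\ln n$. These bounds hold even for estimators that know the noise law and observe the durations.*

The next result applies in particular to weighted least squares estimators with nonrandom weights, among which [1] selects.

**Proposition 4.3.** *Assume $\mathbf H_1)$–$\mathbf H_2)$ with $\alpha<1$. Let $S\in\mathcal H^k_r$, $k\geq 1$, vanish on $[0,2/3]$. There is $c>0$ such that, for all large $n$, every estimator $\widetilde S(x)=\sum_ic_i(x)y_i$ with nonrandom weights satisfies $\mathcal R(\widetilde S,S)\ge c\|S\|^2$.*

In the continuous-time model of [1], renewals are marked by jumps of the observed path. When the renewal times are visible, we also obtain the sharp constant inside the first regime.

**Theorem 4.4.** *Assume $\mathbf H_1)$ with $\alpha<k/(k+1)$, $k\ge1$, and $\mathbf P(\tau_1>t)\sim c_\tau t^{-\alpha}$. Let $Y_1\sim\mathcal N(0,\varrho^2)$, with $\sigma$ and $\varrho>0$ known, and let the renewal times in $[1,n]$ be observed. Then*
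$$\inf_{\widetilde S}\sup_{S\in\mathcal H^k_r}\mathcal R(\widetilde S,S)\sim\frac{\alpha c_\tau}{\iota}\,\frac{\ln n}{n^\alpha},\qquad \iota=\mathbf E\frac{\tau_1}{\sigma^2+\varrho^2\tau_1}.$$

**Remark 4.1.** Up to logarithms, the classical rate holds for $\mathcal R$ exactly when $\alpha\ge1$. This includes the long memory range $1<\alpha<2$, where Gaussian errors with the same decay of covariances give a slower rate. The exponent $\gamma^\circ$ is not monotone in $\alpha$: the shape of $S$ is hardest to recover at $\alpha=k/(k+1)$.

**Remark 4.2.** Theorems 4.1 and 4.2 show that hiding the renewal times and the parameters costs at most a power of $\ln n$. We do not determine that power.

## 5 Renewal estimates

In Sections 5–7 we assume $\mathbf H_1)$–$\mathbf H_2)$ and $1\le k\le q$. We take $n$ large, $S\in\mathcal H^k_r$, and $H\in\mathcal A$ with $H\le n^{2k/(2k+1)}$. Then
$$(H/n)^k\le H^{-1/2},\qquad n/H\le C\sqrt H.\tag{5.1}$$

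The constants $c,C>0$ may depend on the noise law and on $k,r,q$. The symbol $\lambda$ denotes a quantity that, for large $n$, is bounded by a power of $L$ *whose exponent depends only on $q$*. All three may change from line to line. "With high probability" (w.h.p.) means with probability $1-O(n^{-3})$, uniformly in $S$ and $H$.

We use Chernoff's bounds in the following form. A sum of adapted $[0,1]$-valued variables whose conditional means add up to at most $\mu$ is at most $2\mu+CL$, with probability $1-n^{-10}$. For independent variables whose means add up to $\mu$, the sum is at least $\mu/2-CL$ with the same probability.

Put $\mu(G)=\mathbf E\min(\tau_1,G)$. For $G\le n$ we have $\mu(G)\le CG^{1-\alpha}$ if $\alpha<1$, and $\mu(G)\le CL$ if $\alpha\ge1$. By Markov's inequality,
$$\mathbf P(T_l\ge G)\le l\mu(G)/G.\tag{5.2}$$

A cell is *active* if a pulse starts in it. For an interval $J\subset[1,n]$, let $N(J)$ be the number of pulses that start in $J$, and $M(J)$ the number of active cells that meet $J$. Put $N_n=N([1,n])$. A pulse is *flexible* if its length lies in $[(q+4)H,(q+6)H)$.

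**Lemma 5.1.** *W.h.p., for all intervals $J\subset[1,n]$:*

(i) $M(J)\le C\big(N(J)\mu(H)/H+L\big)$.

*If $\alpha<1$, then w.h.p. also:*

(ii) $N(J)\le C|J|^\alpha L$;

(iii) *some pulse covers at least $|J|/(CL)$ points of $J$;*

(iv) *at most $B/10$ of any $B+1$ consecutive cells among $K_1,\dots,K_p$ are active;*

(v) *any $CH^\alpha L$ consecutive pulses among the first $n$ include a flexible one.*

**Proof.** Apply Chernoff's bounds and a union bound. W.h.p., for all integers $G\le n$ and all runs of $N$ consecutive pulses among the first $n$,
$$\sum\min(\tau_l,G)\le C\big(N\mu(G)+GL\big),\qquad \#\{l:\tau_l>G\}\ge cNG^{-\alpha}-CL.\tag{5.3}$$

A start in one active cell and a start in the next but one are more than $H$ apart. Hence $M(J)\le C+2H^{-1}\sum\min(\tau_l,H)$, where the sum is over the pulses that start in $J$. This gives (i).

All pulses that start in $J$, except the last, have length at most $|J|$. So the second bound in (5.3) gives (ii).

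For (iii), let $G$ be the longest overlap of a pulse with $J$. By (5.3), at most $CG^\alpha L$ pulses lie inside $J$, and their total length is at most $CGL$. Hence $|J|\le2G+CGL$.

For (iv), let $J$ consist of $B+1$ cells and fix an integer $g$. At most $(B+1)/g+1$ pulses starting in $J$ are longer than $gH$. Thus $N(J)\le C(gH)^\alpha(B/g+L)$, and (i) gives $M(J)\le C(g^{\alpha-1}B+g^\alpha L)$, with $C$ independent of $g$. Take $g$ large and recall that $B\ge L^2$.

Finally, a pulse is flexible with probability at least $cH^{-\alpha}$, which gives (v). ∎

In particular, for $\alpha<1$, w.h.p.
$$M([1,n])\le CL(n/H)^\alpha\le CL\sqrt H.\tag{5.4}$$

## 6 Sums along the semi-Markov process

Define the cells $K_a$ for all $a\ge1$, and write
$$D_a=s_a+\nu_a+\zeta_a,$$
where $s_a$, $\nu_a$ and $\zeta_a$ are the differences of successive cell means of $S$, $\sigma w$ and $z$. Let $U$ be the set of $a\ge2$ for which $K_{a-1}\cup K_a$ meets at least two pulses. Then $\zeta_a=0$ outside $U$. If $a\in U$, then $K_{a-1}$ or $K_a$ is active.

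By Taylor's formula and (5.1), on any $B+1$ consecutive indices the sequence $s$ is within $CB^qH^{-1/2}$ of a polynomial of degree at most $q$. Also, with $\nabla$ the difference operator,
$$|\nabla^qs|_\infty\le CH^{-1/2}.\tag{6.1}$$

For $a\in U$, call the first $q+2$ indices after $a$ that lie outside $U$ the *nodes* of $a$. For a sequence $v$, let $\mathcal E_a(v)$ be the value at $a$ of the polynomial interpolating $v$ at these nodes, minus $v_a$. This linear functional annihilates polynomials of degree at most $q+1$. If the nodes are within $B$ of $a$, its coefficients are at most $B^{q+1}$ in absolute value, and so $|\mathcal E_a(s)|\le\lambda H^{-1/2}$. For $\alpha<1$, Lemma 5.1(iv) shows that w.h.p. this is the case for all $a\in U$ with $a\le p-B$.

The next proposition is the key step. Its proof extracts a Bernoulli component from the durations, a device going back to [15].

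**Proposition 6.1.** *Let $\alpha<1$. W.h.p., for all intervals $J\subset[2,p-B]$,*
$$\Big|\sum_{a\in U\cap J}\mathcal E_a(s)\Big|\le\lambda\sqrt{\frac{1+|U\cap J|}H}.$$

**Proof.** Write the length of the $d$th flexible pulse as $\tau^0_d+H\eta_d$, with $\tau^0_d\in[(q+4)H,(q+5)H)$ and $\eta_d\in\{0,1\}$. Let $\mathcal G$ be generated by the ranks of the flexible pulses, the $\tau_d^0$, and the lengths of all other pulses. By $\mathbf H_1)$, given $\mathcal G$ the $\eta_d$ are independent, with success probabilities in $[c,1-c]$.

The flexible pulses divide $U$ into consecutive groups $U_0,U_1,\dots$, where $U_d$ lies between the $d$th and the $(d+1)$th of them. A flexible pulse contains at least $q+3$ complete cells, hence at least $q+2$ indices outside $U$. Changing $\eta_j$ from $0$ to $1$ moves everything after that pulse by exactly one cell. Therefore $U_d$, together with all its nodes, is a $\mathcal G$-measurable configuration translated by
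$$X_d=\eta_1+\dots+\eta_d .$$
Consequently
$$\sum_{a\in U_d}\mathcal E_a(s)=F_d(X_d)$$
for a $\mathcal G$-measurable function $F_d$ on $\mathbb Z$. Redefine $F_d=0$ on the $\mathcal G$-measurable event $|U_d|>B/2$. Off this event, all nodes are within $B$ of their index.

Each $\mathcal E_a$ annihilates polynomials of degree at most $q+1$. Summing by parts $q+2$ times, we write $\mathcal E_a(s)$ as a combination of at most $B+1$ values of $\nabla^{q+2}s$, with coefficients bounded by $\lambda$. By (6.1),
$$F_d=\nabla^2G_d\qquad\text{with}\qquad|G_d|_\infty\le\lambda H^{-1/2}.$$

Given $\mathcal G$, the probability mass function $\varphi$ of a sum of $m$ of the $\eta_j$ is unimodal. Its maximum is at most $C(m+1)^{-1/2}$, by the Kolmogorov–Rogozin inequality. Hence $|\nabla\varphi|_1\le C(m+1)^{-1/2}$. Splitting the sum into two halves gives $|\nabla^2\varphi|_1\le C/(m+1)$. Another summation by parts yields
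$$\big|\mathbf E\big(F_d(X_d)\mid\mathcal G,\eta_1,\dots,\eta_j\big)\big|\le\frac{\lambda H^{-1/2}}{d-j+1},\qquad j\le d.\tag{6.2}$$

Fix $d_1\le d_2\le n$. Consider the Doob martingale of $\sum_{d=d_1}^{d_2}F_d(X_d)$ for the $\sigma$-fields in (6.2), with $j=d_1,\dots,d_2$. By (6.2), its initial value and all its increments are at most $CL\lambda H^{-1/2}$ in absolute value. Azuma's inequality and a union bound show that w.h.p., for all such $d_1,d_2$,
$$\Big|\sum_{d=d_1}^{d_2}F_d(X_d)\Big|\le\lambda\sqrt{(1+d_2-d_1)/H}.$$

By Lemma 5.1(i) and (v), w.h.p. every group has at most $CL\le B/2$ elements in $[2,p]$. The set $U\cap J$ consists of complete groups $U_{d_1},\dots,U_{d_2}$, with $d_2-d_1\le|U\cap J|$, and of parts of at most two other groups. Those parts contribute at most $\lambda H^{-1/2}$. ∎

Since $U$ is not observed, we also need to know that few of its elements are too weak to be detected.

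**Proposition 6.2.** *Let $\alpha<1$. W.h.p., at most $\lambda$ indices $a\in U\cap[2,p]$ satisfy $|\zeta_a|\le2B^{2q+1}H^{-1/2}$.*

**Proof.** For $a\in U$, let $I$ be the pulse containing the last point of $K_{a-1}$, and put $R_a=|(K_{a-1}\cup K_a)\setminus I|\ge1$. This set consists of at most two intervals, one in each cell, and no pulse meets both. By Lemma 5.1(iii), $\zeta_a$ is a linear combination of levels in which some coefficient is at least $R_a/(CLH)$ in absolute value. The levels have a bounded density. So, given durations satisfying Lemma 5.1, the event in question has probability at most
$$\lambda\min(1,\sqrt H/R_a).$$

Two elements of $U$ whose ranks differ by at least four involve disjoint sets of levels, because another element of $U$ separates their cells. We apply Chernoff's bound in each of the four residue classes of ranks. It then suffices to show that w.h.p.
$$\sum_{a\in U\cap[2,p]}\min(1,\sqrt H/R_a)\le\lambda.\tag{6.3}$$

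By (5.4), the terms with $R_a\ge H/2$ contribute at most $CL$. Suppose that $R_a<H/2$. Then $I$ is longer than $H$; call such pulses *long*. One endpoint $t$ of $I$ lies inside $K_{a-1}\cup K_a$ and satisfies $\operatorname{dist}(t,H\mathbb Z)\le R_a$. Each endpoint of a long pulse arises in this way for at most one $a$. Put
$$\omega(t)=\min\big(1,\sqrt H/\operatorname{dist}(t,H\mathbb Z)\big).$$
The remaining terms of (6.3) are bounded by the sum of $\omega$ over the endpoints of the long pulses that start in $[1,n]$. By (5.4), there are at most $CL\sqrt H$ such pulses.

Condition on the ranks of the long pulses and on the lengths of all the others. The long lengths are then i.i.d. By $\mathbf H_1)$, each falls in any given residue class modulo $H$ with probability at most $C/H$. The end of the $j$th long pulse and the beginning of the next long pulse are known translates of the sum of the first $j$ long lengths. Given the first $j-1$ of these lengths, the two corresponding values of $\omega$ have mean at most $CL/\sqrt H$. Chernoff's bound over $j\le CL\sqrt H$ now gives (6.3). ∎

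## 7 Properties of the regression model (1.1)

We show that the true function satisfies the constraints of Section 3.

**Proposition 7.1.** *W.h.p. the following hold.*

(i) *Every anchor meets at least two pulses.*

(ii) *If an interval $J\subset[1,n]$ contains $\kappa$ anchors, then $N(J)\le(\kappa+1)L^{22}$.*

(iii) *Every run of $\kappa$ consecutive anchors satisfies $|\sum_j\bar\xi_{\pi_j}|\le\lambda\sqrt\kappa$.*

**Proof.** In any slot, $S$ contributes at most $rb/n$ to the difference of the two half means. W.h.p., $\sigma w$ contributes at most $1/(2L)$ in all slots. This proves (i).

Call a pair of consecutive pulses *perfect* if both have length at least $b$, their common endpoint is the midpoint of a slot, and their levels differ by more than $2/L$. If that slot lies in the sample, it is then an anchor. Given the earlier pulses, a pair is perfect with probability at least $cb^{-1-\alpha}b^{-\alpha}\ge cL^{-20}$, since $\alpha\le2$. So w.h.p. any $\lfloor L^{22}\rfloor$ consecutive pulses among the first $n$ include a perfect pair. This proves (ii).

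For (iii), condition on the durations and list the slots $\pi'_1,\pi'_2,\dots$ that meet at least two pulses. Let $V_j$ be $\bar\xi_{\pi'_j}$, clipped at $\pm L^2$ and multiplied by the indicator that $\pi_j'$ is an anchor. By $\mathbf H_2)$, w.h.p. no clipping occurs. The $V_j$ with odd $j$ are independent, and so are those with even $j$.

If $S$ were dropped from the test defining an anchor, $V_j$ would be centred, by the symmetry of $(Y,w)$. The test statistic has a Gaussian component, so its density is at most $C\sqrt b$. Dropping $S$ therefore changes the outcome with probability at most $Cb^{3/2}/n$, and $|\mathbf EV_j|\le\lambda/n$.

Hoeffding's inequality and a union bound show that w.h.p. every sum of $m$ consecutive $V_j$ is at most $\lambda\sqrt m$ in absolute value. By (i) and (ii), a run of $\kappa$ anchors corresponds to such a sum with $m\le\lambda\kappa$. ∎

**Proposition 7.2.** *W.h.p. the following hold.*

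(i) *If $\alpha<1$, no cell is rich. If $\alpha\ge1$, each zone has at most $CL$ active cells.*

(ii) *$\widehat U\subset U$.*

(iii) *For every interval $J$ of indices of one zone,*
$$\Big|\sum_{a\in J}(\widehat D_a-s_a)\Big|\le\lambda\sqrt{\frac{1+|\widehat U\cap J|}H}.$$

**Proof.** (i) For $\alpha<1$, a cell contains at most $CH^\alpha L$ anchors, by Proposition 7.1(i) and Lemma 5.1(ii). Let $\alpha\ge1$, and consider a zone with $M$ active cells. It contains at most $MHL^{-25}$ anchors. By Proposition 7.1(ii), at most $MHL^{-3}+L^{22}$ pulses start in it. Lemma 5.1(i) gives $M\le CML^{-2}+CL$, and hence $M\le CL$.

(ii) By (i) and Lemma 5.1(iv), any $B$ consecutive indices of a zone include at most $B/4$ elements of $U$. W.h.p. all cell means of $\sigma w$ are at most $LH^{-1/2}/2$ in absolute value.

On the window used for $P_a$, let $P^*$ be the polynomial approximating $s$. Outside $U$ we have $|D-P^*|\le e:=CB^qH^{-1/2}$. The fitted polynomial is therefore within $e$ of $D$ at $\lceil2B/3\rceil$ points, and within $2e$ of $P^*$ at $B/3$ points or more. By Lemma A.1,
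$$|P_a-s_a|\le CB^{2q}H^{-1/2}.$$
It follows that $\widehat U\subset U$. It also follows that $|\zeta_a|\le2B^{2q+1}H^{-1/2}$ and $|D_a-s_a|\le2B^{2q+1}H^{-1/2}$ for $a\notin\widehat U$.

(iii) The interpolation in Step 3 reproduces polynomials and has coefficients at most $B^{q+1}$. Hence $|\widehat D_a-s_a|\le\lambda H^{-1/2}$ for every index $a$ of a zone. Outside $U$ we have $\widehat D_a-s_a=\nu_a$. The sum $\sum_{a\in J}\nu_a$ telescopes and is at most $LH^{-1/2}$ in absolute value. Thus
$$\Big|\sum_{a\in J}(\widehat D_a-s_a)\Big|\le\lambda(1+|U\cap J|)H^{-1/2}.$$
For $\alpha\ge1$ this suffices, by (i).

Let $\alpha<1$. There is a single zone, with indices $2,\dots,p$. By Proposition 6.2, the set $U\setminus\widehat U$ has at most $\lambda$ elements in this range. If $a\le p-B$ and the sets $U$ and $\widehat U$ agree on $[a,a+B]$, then
$$\widehat D_a-s_a=\nu_a+\mathbf 1_U(a)\big(\mathcal E_a(s)+\mathcal E_a(\nu)\big).$$
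At most $\lambda$ indices are exceptional, and together they contribute at most $\lambda H^{-1/2}$.

The sum of the $\mathcal E_a(s)$ is bounded by Proposition 6.1. Given the durations, the $\mathcal E_a(\nu)$ are centred Gaussian variables of variance at most $\lambda/H$, independent when their indices are more than $B+1$ apart. So w.h.p. their sum over any $U\cap J$ with $J\subset[2,p-B]$ is at most $\lambda\sqrt{|U\cap J|/H}$ in absolute value. Finally, $|U\cap J|\le|\widehat U\cap J|+\lambda$. ∎

None of the bounds in Sections 5–7 involves $\Lambda$. We now fix $c_*=c_*(q)$ so that $\Lambda$ dominates the factors $\lambda$ in Propositions 7.1(iii) and 7.2(iii).

## 8 Proofs

### 8.1 Proof of Theorem 4.1

Let $H$ be the largest element of $\mathcal A$ not exceeding $n^{2k/(2k+1)}$. Outside an event of probability $O(n^{-2})$, the conclusions of Lemma 5.1 and Propositions 7.1–7.2 hold for all $H'\in\mathcal A$ with $H'\le H$. On the exceptional event the error is at most $L+r$, which is negligible in the risk.

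On the good event, $S$ satisfies (3.1), and it satisfies (3.2) for all $H'\le H$. It satisfies (3.3) by Taylor's formula and (5.1). Hence $\widehat H\ge H$, and both $\widehat f$ and $S$ belong to $\mathcal C_0\cap\mathcal C_H$. The vector $g=\widehat f-S$ therefore has the following properties.

(a) Its average over any $\kappa$ consecutive anchors is at most $2\Lambda/\sqrt\kappa$ in absolute value.

(b) Within a zone, $|\bar g_{a'}-\bar g_a|\le2\Lambda\sqrt{(1+|U\cap(a,a']|)/H}$.

(c) Consider a stretch of at most $\lambda$ cells and a constant $u$. Suppose that on each of $2q+1$ cells of the stretch some weighted average of $g-u$ is at most $e$ in absolute value. Then $|g-u|\le\lambda(e+H^{-1/2})$ on the whole stretch.

To see (c), replace $g$ by a polynomial, using (3.3). The intermediate value theorem gives a point in each of the $2q+1$ cells where this polynomial is within $e+\lambda H^{-1/2}$ of $u$. Keep every other point and apply Lemma A.1. The stretch may include the incomplete last cell.

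*The case $\alpha<1$.* There is a single zone. By (b) and (c), for every interval $J\subset[1,n]$,
$$\operatorname{osc}_J^2g\le\lambda\,(1+M(J))/H.\tag{8.1}$$
With (5.4), this gives
$$\operatorname{osc}^2g\le\lambda n^\alpha H^{-1-\alpha}\le\lambda n^{-(2k-\alpha)/(2k+1)}.\tag{8.2}$$

Let $\kappa_n$ be the total number of anchors. If $\kappa_n\ge1$, put $\kappa=\min(\kappa_n,\lceil H^{(1+\alpha)/2}\rceil)$. Every point $i$ lies in an interval $J$ that contains exactly $\kappa$ anchors. By Proposition 7.1(ii) and Lemma 5.1(i), $M(J)\le\lambda(1+\kappa H^{-\alpha})$. So (a) and (8.1) yield
$$g_i^2\le\lambda\Big(\frac1\kappa+\frac1H+\frac{\kappa}{H^{1+\alpha}}\Big).$$
Since $N_n\le\lambda(\kappa_n+1)$, we obtain
$$|g|^2_\infty\le\lambda\big(N_n^{-1}+H^{-(1+\alpha)/2}\big).\tag{8.3}$$
If $\kappa_n=0$, then $N_n\le\lambda$, and (8.3) follows from $|g|_\infty\le L+r$.

*The case $\alpha\ge1$.* By (b), (c) and Proposition 7.2(i), $g$ oscillates by at most $\lambda H^{-1/2}$ on each zone. If no cell is rich, there is a single zone. Using (a) with all the anchors, we get
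$$\operatorname{osc}^2g\le\lambda/H,\qquad|g|_\infty^2\le\lambda(N_n^{-1}+H^{-1}).\tag{8.4}$$

Otherwise, consider a rich cell and the stretch of cells within distance $(4q+4)B$ of it. By (a), the average of $g$ over the anchors of any rich cell is at most $\lambda H^{-1/2}$ in absolute value. The stretch contains either $2q+1$ rich cells or $2B$ consecutive cells of a zone.

In the first case, apply (c) with $u=0$. In the second, (c) shows that $g$ is within $\lambda H^{-1/2}$ of a constant on the stretch, and the rich cell bounds this constant. In both cases $|g|\le\lambda H^{-1/2}$ on the stretch. Every remaining cell belongs to a zone adjacent to a rich cell. Hence $|g|_\infty\le\lambda H^{-1/2}$, and (8.4) holds again.

*Expectations.* Since $\{N_n\le l\}=\{T_l\ge n\}$, the bound (5.2) gives
$$\mathbf EN_n^{-1}=\sum_{l\ge1}\frac{\mathbf P(T_l\ge n)}{l(l+1)}\le CL\,\frac{\mu(n)}n\le\lambda n^{-\min(\alpha,1)}.\tag{8.5}$$
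Passing from vectors to the step function (3.4) adds an error of at most $r/n$. Moreover $H^{-(1+\alpha)/2}\asymp n^{-k(1+\alpha)/(2k+1)}$, and this dominates $n^{-\alpha}$ exactly when $\alpha\ge k/(k+1)$.

The first assertion now follows from (8.3)–(8.5). The second follows from (8.2) when $\alpha\le k/(k+1)$, and from the first assertion otherwise. ∎

### 8.2 Proof of Theorem 4.2

For $\alpha\ge1$, reveal $z$ and use the classical lower bound for Gaussian regression [20, Chapter 2]. Its test functions can be taken with integral zero, so it applies to both risks.

Let $\alpha<1$, $H=\lfloor n^{2k/(2k+1)}\rfloor$, $h=H/n$ and $p=\lfloor n/H\rfloor$. Fix a smooth nondecreasing function $\Phi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
$$S_\theta(x)=c_0\theta_0+c_0h^k\sum_{a=1}^p\theta_a\Phi(x/h-a+1),$$
with the prior of Lemma A.2 on $\theta$. We have $ph^k\le1$, and the derivatives of the summands have non-overlapping supports. So $S_\theta\in\mathcal H_r^k$ if $c_0$ is small.

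This prior does not depend on the durations, but the direction used in Lemma A.2 may. By (5.2), we can fix $\epsilon>0$ such that
$$\mathbf P(T_l\le0.03n)\ge1/2\qquad\text{for all } l\le2\epsilon n^\alpha.\tag{8.6}$$

*The level.* Apply Lemma A.2 with $\Psi(S)=\int_0^1S$, $\psi\equiv1$ and $\psi_l=1$. The Bayes risk for $\mathcal R$ is at least
$$c\,\mathbf EN_n^{-1}\ge c\sum_{l\le\epsilon n^\alpha}\frac{\mathbf P(T_{l-1}<n)\,\mathbf P(\tau_l>n)}l\ge cn^{-\alpha}\ln n.\tag{8.7}$$

*The shape.* Put $N=\lfloor\min(H^{(1+\alpha)/2},\epsilon n^\alpha)\rfloor$ and $m=\lfloor N\mathbf P(\tau_1>H)/2\rfloor$. Then $m\asymp NH^{-\alpha}\to\infty$. For $\epsilon n^\alpha\le l\le2\epsilon n^\alpha$, let $\Omega_l$ be the event that

- $0.27n\le T_l\le0.33n$;
- $T_{l+N}-T_l\le0.03n$, and at least $m$ of $\tau_{l+1},\dots,\tau_{l+N}$ exceed $H$;
- $\tau_{l+N+1}>n$.

The three requirements are independent. The first holds if one of the first $l$ durations lies in $[0.27n,0.3n]$ and the others add up to at most $0.03n$. By (8.6), this has probability at least $cln^{-\alpha}\ge c$. The second has probability at least $1/2-o(1)$, and the third at least $cn^{-\alpha}$. The events $\Omega_l$ are disjoint, because $N_n=l+N+1$ on $\Omega_l$. Their union thus has probability at least $c$.

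On $\Omega_l$, take $m$ of the pulses of ranks $l+1,\dots,l+N$ that are longer than $H$. *Mark* the cells in which their successors start. These $m$ cells are distinct and lie inside $(n/4,n/2)$. Use
$$\psi(x)=\frac1m\sum_{a\text{ marked}}\Phi(x/h-a+1),\qquad\Psi(S)=2\int_{1/2}^1S-4\int_0^{1/4}S.$$
Then $\Psi(\psi)=1$, and the coefficient vector $v$ of $\psi$ satisfies $|v|^2\le CH/m$.

For each pulse $j$, let $\psi_j$ be the value of $\psi$ at the right end of the cell in which the pulse starts. At most $N$ of the $\psi_j$ are nonzero, and all lie in $[0,1]$. No pulse passes through a marked cell, since marked cells are active. Hence, for $i$ in pulse $j$, the difference $\psi(i/n)-\psi_j$ vanishes outside the marked cells and is at most $1/m$ in absolute value on them.

The denominator in Lemma A.2 is therefore at most
$$C(N+H/m)\le CH^{1+\alpha}/N.$$
The functional $\Psi$ is bounded on $\mathbf L_2[0,1]$ and vanishes on constants. So the Bayes risk for $\mathcal R^\circ$ is at least
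$$cNH^{-1-\alpha}\ge c\min\big(H^{-(1+\alpha)/2},\ n^\alpha H^{-1-\alpha}\big)\ge cn^{-\gamma^\circ}.$$
Since $\mathcal R\ge\mathcal R^\circ$, this bound and (8.7) prove the theorem. ∎

### 8.3 Proof of Proposition 4.3

Let $n/2\le t<n$. The event $T_l=t$ occurs if $l-1$ of the first $l$ durations add up to at most $0.03n$ and the remaining one makes up the difference. By (8.6),
$$\sum_l\mathbf P(T_l=t)\ge c\sum_{l\le\epsilon n^\alpha}ln^{-1-\alpha}\ge cn^{\alpha-1}.$$
Hence the last pulse of the sample starts at $t+1$ with probability at least $c/n$.

Fix $x$ and put $\Gamma_t=\sum_{i>t}c_i(x)$. The level of the last pulse alone gives
$$\operatorname{Var}\widetilde S(x)\ge\frac cn\sum_{n/2\le t<n}\Gamma_t^2.$$
On the other hand, summation by parts gives
$$\mathbf E\widetilde S(x)=\sum_{n/2\le t<n}\Gamma_t\Big(S\big(\tfrac{t+1}n\big)-S\big(\tfrac tn\big)\Big).$$
By the Cauchy–Schwarz inequality, $(\mathbf E\widetilde S(x))^2\le C\operatorname{Var}\widetilde S(x)$. It follows that $S(x)^2\le C\,\mathbf E(\widetilde S(x)-S(x))^2$. Integrate over $x$. ∎

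### 8.4 Proof of Theorem 4.4

Let $t_l$ be the number of sample points in pulse $l$. Put $\iota_l=t_l/(\sigma^2+\varrho^2t_l)$ and $\mathcal I_n=\sum_{l\le N_n}\iota_l$. Given the durations, $\mathcal I_n$ is the Fisher information for a constant signal. The van Trees inequality thus bounds the minimax risk from below by $\mathbf E(\mathcal I_n+C)^{-1}$.

For the upper bound, take $q\ge k$. Add to $\widehat S_*$ the average of the pulse means of $y-\widehat f$, with weights $\iota_l/\mathcal I_n$. The resulting error is the sum of a conditionally $\mathcal N(0,\mathcal I_n^{-1})$ variable and a function bounded by $\operatorname{osc}(\widehat S_*-S)$. Since $\gamma^\circ>\alpha$, Theorem 4.1 shows that the risk is at most $(1+o(1))\mathbf E\mathcal I_n^{-1}+o(n^{-\alpha})$.

It remains to evaluate the two expectations. We always have $\mathcal I_n\asymp N_n$. By Hoeffding's inequality and a union bound, w.h.p. $|\mathcal I_n-\iota N_n|\le C\sqrt{N_nL}$. By (5.2), the event $N_n\le L^2$ contributes $O(n^{-\alpha}\ln L)$. Both expectations are therefore equal to
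$$(1+o(1))\,\iota^{-1}\,\mathbf EN_n^{-1}+O(n^{-\alpha}\ln L).$$

For regularly varying tails of index $\alpha<1$, the single big jump principle [8] gives $\mathbf P(T_l\ge n)\sim l\,\mathbf P(\tau_1>n)$, uniformly in $l\le n^\alpha/L$. By (5.2), the terms with larger $l$ in the series (8.5) contribute $O(n^{-\alpha}\ln L)$. Hence $\mathbf EN_n^{-1}\sim\alpha c_\tau n^{-\alpha}\ln n$. ∎

## Appendix

### A.1 Polynomials

**Lemma A.1.** *Let $P$ have degree at most $q$. Suppose that $|P|\le e$ at $q+1$ points of an interval of length $m$, at mutual distances at least $1$. Then $|P|\le(q+1)m^qe$ on this interval.*

**Proof.** Each Lagrange basis polynomial is at most $m^q$ in absolute value on the interval. ∎

### A.2 A conditional van Trees inequality

**Lemma A.2.** *Let $S_\theta$ be linear in a finite vector $\theta$ with independent coordinates of density $\cos^2(\pi x/2)$ on $[-1,1]$. Let $\Psi$ be a linear functional. Let the vector $v$ and the numbers $\psi_l$ depend only on the durations, and put $\psi=S_v$. Then every estimator $\widetilde\Psi$ based on $y$ and the durations satisfies*
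$$\mathbf E\Big(\big(\widetilde\Psi-\Psi(S_\theta)\big)^2\,\Big|\,(\tau_l)\Big)\ge\frac{\Psi(\psi)^2}{\pi^2|v|^2+\mathcal J_Y\sum_{l\le N_n}\psi_l^2+\sigma^{-2}\sum_{i\le n}\big(\psi(i/n)-\psi_{l(i)}\big)^2},$$
*where $l(i)$ is the rank of the pulse containing $i$.*

**Proof.** Given the durations, apply the van Trees inequality [9] in the direction $v$. It bounds the Bayes risk from below by $\Psi(\psi)^2$ divided by the sum of the Fisher informations of the prior and of the data in that direction. The information of the prior is $\pi^2|v|^2$.

Adding $t\psi$ to $S$ has the same effect on $y$ as adding $t\psi_l$ to each $Y_l$ and $t(\psi(i/n)-\psi_{l(i)})$ to each $\sigma w_i$. Fisher information does not increase under a measurable map. So the information of the data is at most the sum of the last two terms in the denominator. ∎
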